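\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A\!\!}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}^2}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Hilbert Space-Valued LQ Mean Field Games:\\ A Short Proof of the $\epsilon$-Nash Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Liu and Firoozi on linear-quadratic (LQ) mean field games in Hilbert spaces. In their model, $N$ identical agents with i.i.d.\ square-integrable initial states follow stochastic evolution equations driven by independent $Q$-Wiener processes. The diffusion coefficients depend on the state, the control and the average state. Under a contraction condition, the theorem provides a unique equilibrium of the limiting game, whose feedback law is an $\epsilon$-Nash equilibrium of the $N$-player game with $\epsilon=O(1/\sqrt N)$. We complete the square once, directly along the $N$-player trajectory. The $\epsilon$-Nash property then follows from one Gr\"onwall estimate and three values of a quadratic polynomial. No comparison with limiting trajectories, restriction of the deviations, or Yosida approximation is needed. Under the same hypotheses, the argument yields $\epsilon=O(1/N)$, and an example shows that this order cannot be improved in general.
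\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean field game (MFG) theory replaces a game among many similar agents by a control problem for one agent together with a consistency condition \cite{HMC06,HCM07,LL07}. The replacement is justified by an $\epsilon$-Nash theorem: if all $N$ agents adopt the limiting strategy, none of them gains more than a small amount $\epsilon_N$ by abandoning it.

Models with delay, such as the interbank model of \cite{FZ18}, lead to states in a Hilbert space. Linear-quadratic (LQ) MFGs in such spaces were studied by Federico, Ghilli and Gozzi \cite{FGG25}, who treat the limiting system with additive noise, and by Liu and Firoozi \cite{LF24}, who also treat the $N$-player game and allow multiplicative noise. The main theorem of \cite{LF24} states that, under an explicit contraction condition, the limiting game has a unique equilibrium, and that its feedback law is an $\epsilon_N$-Nash equilibrium with $\epsilon_N=O(1/\sqrt N)$. Later works add common noise \cite{GR25,LF26} and time inconsistency \cite{Qian26}.

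The proof in \cite{LF24} solves the limiting control problem through Yosida approximations and the Riccati theory of \cite{HT22}. After bounding the moments and then the average state, it compares an agent with a copy living in the limiting game. States and costs are compared twice, at equilibrium and under a deviation. The constants are finally made uniform by discarding deviations of large cost. This comparison scheme is the usual one in finite dimensions (see, e.g., \cite{BSYY16}), and it is also used in the recent work \cite{FMP26} on Volterra dynamics. The better rate $O(1/N)$ is known for finite-dimensional LQ games: Huang and Yang \cite{HY21} obtain it by rescaling the high-dimensional Riccati equations of the best response. See also \cite{Liu26} for entropy-regularized games.

The aim of this paper is to prove the theorem of \cite{LF24} without the comparison scheme. The contributions are the following.
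\begin{itemize}
\item[(i)] We complete the square in the cost of one agent while leaving the interaction term random (Lemma~\ref{lem:cost}). This one estimate solves the limiting control problem and also evaluates the cost of every deviation in the $N$-player game.
\item[(ii)] The cost of a deviating agent is a quadratic polynomial along each line of deviations, so three values per line suffice. This replaces the restriction to deviations of small cost and gives $\epsilon_N=O(1/N)$ (Theorem~\ref{thm:main}). The result holds for the model of Section~\ref{sec:N} whenever the consistency equations have a solution, and in particular under the contraction condition of \cite{LF24}. A scalar example attains this order.
\item[(iii)] The proof uses only It\^o calculus without unbounded operators, Banach's fixed-point theorem and Gr\"onwall's inequality. It includes the solvability of the Riccati equation, and no result of \cite{LF24} or \cite{HT22} is invoked.
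\end{itemize}

Several ingredients are borrowed. Completion of squares is classical \cite{Ich79,YZ99}, as is solving a Riccati equation by local iteration and an a priori bound. Splitting the cost of a perturbation into linear and quadratic parts is familiar in finite-dimensional mean field problems (see, e.g., \cite{WZZ20}). Lemma~\ref{lem:ito} uses the device behind the mild It\^o formula of Da Prato, Jentzen and R\"ockner \cite{DJR19}. Hilbert--Schmidt-valued coefficients were proposed in \cite[Section~5.2]{LF24} and used in \cite{LF26} for uncontrolled diffusions. The contraction estimate in Theorem~\ref{thm:limit} and the orthogonality argument in Lemma~\ref{lem:avg} are those of \cite{LF24} in condensed form.

Section~\ref{sec:prelim} collects the stochastic calculus that is needed. Section~\ref{sec:games} treats the limiting game and the $\epsilon$-Nash property. Section~\ref{sec:conc} gives the example.

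\section{Preliminaries in Infinite-Dimensional Stochastic Calculus}\label{sec:prelim}

\subsection{Notations and Basic Definitions}

Let $H,U,V$ be real separable Hilbert spaces and let $\TT=[0,T]$. The operator $A$ generates a $C_0$-semigroup $S$ on $H$, with $\|S(t)\|\le M_T$ on $\TT$. A bounded operator is called positive if it is self-adjoint and nonnegative. The norm of $C(\TT;H)$ is written $|\cdot|_\infty$.

Fix a positive trace class operator $Q$ on $V$, and let $H_Q$ be the Hilbert space of Hilbert--Schmidt operators from $Q^{1/2}V$ to $H$. Every $h\in\LL(V,H)$ defines an element of $H_Q$, and
\begin{equation}\label{eq:embed}
|h|_{H_Q}\le\sqrt{\operatorname{tr}Q}\,\|h\|_{\LL(V,H)}.
\end{equation}
An operator $X\in\LL(H)$ acts on $H_Q$ by $h\mapsto Xh$, and we use the same letter for this action. Passing to this action preserves adjoints and order and does not increase norms. By dominated convergence it also preserves strong continuity in time.

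We work with a filtration $\mathcal F$ satisfying the usual conditions, and with independent $Q$-Wiener processes $W_1,\dots,W_N$ relative to $\mathcal F$. For a Hilbert space $\mathcal X$, the spaces $\MM(\mathcal X)$ and $\HH(\mathcal X)$ consist of the progressively measurable $\mathcal X$-valued processes for which, respectively,
\[
|x|_{\MM}^2:=\EE\int_0^T|x(t)|^2dt<\infty,\qquad |x|_{\HH}^2:=\sup_{t\in\TT}\EE|x(t)|^2<\infty .
\]
We use the It\^o isometry, the orthogonality of integrals against different $W_i$, and the following case of It\^o's formula \cite[Chapter~4]{DZ14}. Let $W$ be a $Q$-Wiener process and $dy=f\,dt+h\,dW$, with $y(0)\in L^2(\mathcal F_0;H)$, $f\in\MM(H)$ and $h\in\MM(H_Q)$. If $\ell(y)=\ip{Ry}{y}+2\ip{k}{y}$ with $R=R^*\in\LL(H)$ and $k\in H$, then
\begin{equation}\label{eq:ito}
\EE\ell(y(r))=\EE\ell(y(0))+\EE\int_0^r\big(2\ip{Ry+k}{f}+\ip{Rh}{h}\big)dt .
\end{equation}

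\subsection{Coupled Linear Evolution Equations}\label{sec:linear}

For $\xi\in L^2(\mathcal F_0;H)$, $f\in\MM(H)$ and $h_i\in\MM(H_Q)$, the equation $dx=(Ax+f)dt+\sum_ih_i\,dW_i$ with $x(0)=\xi$ is understood in the mild sense:
\[
x(t)=S(t)\xi+\int_0^tS(t-r)f(r)\,dr+\sum_i\int_0^tS(t-r)h_i(r)\,dW_i(r).
\]
This process is adapted and mean-square continuous, and we take a progressively measurable version. The isometry and orthogonality give
\begin{equation}\label{eq:basic}
\EE|x(t)|^2\le3M_T^2\Big(\EE|\xi|^2+\EE\int_0^t\Big(T|f|^2+\sum_i|h_i|^2\Big)dr\Big).
\end{equation}

Consider $N$ such equations whose coefficients are affine in $(x_1,\dots,x_N)$, with deterministic strongly continuous linear parts and free terms in $\MM$. For two candidate solutions put $d(t)=\max_i\EE|x_i(t)-\tilde x_i(t)|^2$. By \eqref{eq:basic}, one Picard iteration replaces $d(t)$ by at most $C\int_0^td(r)dr$, so it at least halves $\sup_te^{-2Ct}d(t)$. The system therefore has a unique solution in $\HH(H^N)$. By uniqueness, the solution is an affine function of the free terms. This covers every state equation below.

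In the same way, if $\Lambda$ is strongly continuous with $\|\Lambda(t)\|\le c$ and $f\in C(\TT;H)$, the deterministic equation $\dot y=Ay+\Lambda y+f$ with given $y(0)$ has a unique mild solution in $C(\TT;H)$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:det}
|y|_\infty\le M_Te^{TM_Tc}\big(|y(0)|+T|f|_\infty\big).
\end{equation}
This also applies with $A^*$ in place of $A$ and with time reversed.

\subsection{A Quadratic Identity for Mild Solutions}

\begin{lemma}[Quadratic Identity]\label{lem:ito}
Let $G$ and $R(t)$ be bounded self-adjoint operators on $H$, with $R$ strongly continuous. Let $\eta\in H$ and $k\in C(\TT;H)$. Define
\begin{align}
\Pi(t)&=S(T-t)^*GS(T-t)+\int_t^TS(r-t)^*R(r)S(r-t)\,dr,\label{eq:Pi}\\
q(t)&=S(T-t)^*\eta+\int_t^TS(r-t)^*k(r)\,dr,\label{eq:q}
\end{align}
where the first integral is taken in the strong sense, and put
\[
w_t(x)=\ip{\Pi(t)x}{x}+2\ip{q(t)}{x},\qquad \ell_t(x)=\ip{R(t)x}{x}+2\ip{k(t)}{x}.
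\]
If $dx=(Ax+f)dt+h\,dW$ and $x(0)=\xi$, with $\xi,f,h$ as in Section~\ref{sec:linear}, then
\begin{equation}\label{eq:quad}
\EE w_T(x(T))=\EE w_0(\xi)+\EE\int_0^T\big(2\ip{\Pi x+q}{f}+\ip{\Pi h}{h}-\ell_t(x)\big)dt .
\end{equation}
The same holds with any initial time in $\TT$ in place of $0$.
\end{lemma}

\begin{proof}
Fix $r\in\TT$. For $t\le r$, the semigroup property gives
\[
S(r-t)x(t)=S(r)\xi+\int_0^tS(r-s)f(s)\,ds+\int_0^tS(r-s)h(s)\,dW(s).
\]
The right side is an ordinary It\^o process in $t$, and it equals $x(r)$ at $t=r$. Write $R_{t,r}$ and $k_{t,r}$ for the integrands in \eqref{eq:Pi} and \eqref{eq:q}. Then \eqref{eq:ito} yields
\[
\EE\ell_r(x(r))=\EE\ell_r(S(r)\xi)+\EE\int_0^r\big(2\ip{R_{t,r}x(t)+k_{t,r}}{f(t)}+\ip{R_{t,r}h(t)}{h(t)}\big)dt .
\]
Integrate over $r\in\TT$, and add the same formula for $r=T$ with $(G,\eta)$ in place of $(R(r),k(r))$. The integrands are bounded by $C(1+|x(t)|^2+|f(t)|^2+|h(t)|^2)$, so Fubini's theorem applies and gives \eqref{eq:quad}.
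\end{proof}

\section{Hilbert Space-Valued LQ Mean Field Games}\label{sec:games}

\subsection{$N$-Player Game}\label{sec:N}

Agent $i\in\{1,\dots,N\}$ chooses a control $u_i\in\MM(U)$, which may use all the information in $\mathcal F$. With $x^{(N)}=\frac1N\sum_jx_j$, its state and cost are
\begin{gather}
dx_i=(Ax_i+Bu_i+F_1x^{(N)})dt+(Dx_i+Eu_i+F_2x^{(N)}+\sigma)dW_i,\qquad x_i(0)=\xi_i,\label{eq:stateN}\\
J_i^{[N]}(u_i,u_{-i})=\EE\int_0^T\!\big(|M^{\frac12}(x_i-\widehat F_1x^{(N)})|^2+|u_i|^2\big)dt+\EE\big|G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\big|^2.\label{eq:costN}
\end{gather}
The following assumptions are in force from now on.

\begin{assumption}[Coefficients]\label{A1}
$B\in\LL(U,H)$; $F_1,\widehat F_1,\widehat F_2\in\LL(H)$; $D,F_2\in\LL(H,H_Q)$; $E\in\LL(U,H_Q)$; $\sigma\in H_Q$; and $M,G\in\LL(H)$ are positive.
\end{assumption}

\begin{assumption}[Initial Conditions]\label{A2}
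The $\xi_i\in L^2(\mathcal F_0;H)$ are i.i.d.\ with mean $\bar\xi$, and their law does not depend on $N$.
\end{assumption}

In \cite{LF24} the diffusion coefficient takes values in $\LL(V,H)$. By \eqref{eq:embed}, this is a special case of A\ref{A1}.

\subsection{Limiting Game}

Consider one agent, drop its index, and replace the average state by an input $z\in\HH(H)$:
\begin{gather}
dx=(Ax+Bu+F_1z)dt+(Dx+Eu+F_2z+\sigma)dW,\qquad x(0)=\xi,\label{eq:state}\\
J(u;z)=\EE\int_0^T\big(|M^{\frac12}(x-\widehat F_1z)|^2+|u|^2\big)dt+\EE\big|G^{\frac12}\big(x(T)-\widehat F_2z(T)\big)\big|^2 .\label{eq:cost}
\end{gather}
A \emph{Nash equilibrium of the limiting game} is a pair $(\bar x,u^\circ)\in C(\TT;H)\times\MM(U)$ such that $u^\circ$ minimizes $J(\cdot\,;\bar x)$ and the resulting state has mean $\bar x(t)$ for all $t$. Here the filtration may be the agent's own or that of the $N$-player game. We allow random inputs because the choice $z=x^{(N)}$ reproduces \eqref{eq:stateN}--\eqref{eq:costN} exactly.

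\subsubsection{Riccati Equation}

For a self-adjoint $X\in\LL(H)$ put $K_X=I+E^*XE$ and $L_X=B^*X+E^*XD$. When $K_X\ge\frac12I$, put also
\[
\Theta_X=-K_X^{-1}L_X,\qquad R_X=M+D^*XD-L_X^*K_X^{-1}L_X .
\]
Expanding both sides shows that, for $x\in H$ and $u\in U$,
\begin{multline}\label{eq:square}
\ip{Mx}{x}+|u|^2+2\ip{Xx}{Bu}+\ip{X(Dx+Eu)}{Dx+Eu}-\ip{R_Xx}{x}\\
=\ip{K_X(u-\Theta_Xx)}{u-\Theta_Xx}.
\end{multline}
The \emph{Riccati equation} is \eqref{eq:Pi} with $R(r)=R_{\Pi(r)}$. Along a solution we write $K,L,\Theta,R$ without subscripts.

\begin{proposition}[Solution of the Riccati Equation]\label{prop:ric}
The Riccati equation has a unique strongly continuous solution $\Pi$ with positive values. It satisfies
\[
\|\Pi(t)\|\le c_1:=M_T^2\big(\|G\|+T\|M\|\big)e^{TM_T^2\|D\|^2},\qquad t\in\TT .
\]
\end{proposition}

\begin{proof}
Choose $\rho>0$ with $\rho\|E\|^2\le\frac12$, and let
$\mathcal C=\{X=X^*:-\rho I\le X\le(M_T^2c_1+\rho)I\}$.
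On $\mathcal C$ we have $K_X\ge\frac12I$. Since $K_X^{-1}-K_Y^{-1}=K_X^{-1}(K_Y-K_X)K_Y^{-1}$, the map $X\mapsto R_X$ preserves strong continuity in time, and on $\mathcal C$ it is bounded by some $c$ and $c$-Lipschitz. Choose $\tau>0$ with $\tau M_T^2c\le\min(\rho,\frac12)$.

Suppose that a solution with $0\le\Pi\le c_1I$ is known on $[t_0,T]$, as is the case for $t_0=T$. Let $t_1=\max(t_0-\tau,0)$. On $[t_1,t_0]$ the equation has the same form, with $(t_0,\Pi(t_0))$ in place of $(T,G)$. Its first term lies between $0$ and $M_T^2c_1I$. By the choice of $\tau$, its right side is a contraction of the complete space of strongly continuous maps $[t_1,t_0]\to\mathcal C$, with the uniform operator norm. This extends $\Pi$ to $[t_1,T]$.

It remains to recover the bounds. Given $t\ge t_1$ and $y\in H$, solve $dx=(Ax+Bu)dr+(Dx+Eu)dW$ with $u=\Theta x$ and $x(t)=y$. Lemma~\ref{lem:ito} with $\eta=0$ and $k=0$, together with \eqref{eq:square}, gives
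\[
\ip{\Pi(t)y}{y}=\EE\ip{Gx(T)}{x(T)}+\EE\int_t^T\big(\ip{Mx}{x}+|u|^2\big)dr\ge0 .
\]
Since $R\le M+D^*\Pi D$, equation \eqref{eq:Pi} now implies
\[
\|\Pi(t)\|\le M_T^2\Big(\|G\|+T\|M\|+\|D\|^2\int_t^T\|\Pi(r)\|\,dr\Big),
\]
and Gr\"onwall's inequality gives $\|\Pi(t)\|\le c_1$. Finitely many steps reach $t=0$. The last estimate applies to every positive solution, so every such solution takes values in $\mathcal C$. Uniqueness then follows from the contraction property.
\end{proof}

In particular $K\ge I$, the families $K^{-1},\Theta,\Theta^*$ are strongly continuous, and
\[
\|\Theta(t)\|\le c_2:=c_1\big(\|B\|+\|D\|\|E\|\big).
\]

\subsubsection{Optimal Control of Individual Agents}

Given $g\in C(\TT;H)$, put $p=F_2g+\sigma$. The \emph{offset equation} is \eqref{eq:q} with
\begin{equation}\label{eq:offset}
\eta=-G\widehat F_2g(T),\qquad k=\Theta^*(B^*q+E^*\Pi p)+D^*\Pi p+(\Pi F_1-M\widehat F_1)g .
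\end{equation}
By Section~\ref{sec:linear} it has a unique solution $q\in C(\TT;H)$. The associated feedback law is
\begin{equation}\label{eq:feedback}
u=\Theta x+\theta,\qquad\text{where}\quad\theta=-K^{-1}(B^*q+E^*\Pi p).
\end{equation}
From here on, $C$ denotes a constant that may change from line to line. It depends only on the coefficients, $T$, the law of $\xi$, and $g$.

\begin{lemma}[Completion of Squares with a Random Input]\label{lem:cost}
Let $g\in C(\TT;H)$. There is a number $\nu$, depending only on the same data as $C$, with the following property. For all $u\in\MM(U)$ and $z\in\HH(H)$, the solution $x$ of \eqref{eq:state} and the process $v=u-\Theta x-\theta$ satisfy
\begin{equation}\label{eq:key}
\Big|J(u;z)-\nu-|K^{\frac12}v|_{\MM}^2\Big|\le C\,|z-g|_{\HH}\big(1+|x|_{\HH}+|z|_{\HH}+|v|_{\MM}\big).
\end{equation}
In particular, \eqref{eq:feedback} gives the unique minimizer of $J(\cdot\,;g)$, and the minimum is $\nu\ge0$.
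\end{lemma}

\begin{proof}
Add and subtract $\EE w_T(x(T))$ in \eqref{eq:cost} and apply Lemma~\ref{lem:ito}. This gives
\begin{equation}\label{eq:rep}
J(u;z)=\EE w_0(\xi)+\EE\int_0^T\Phi_t(x,u,z)\,dt+\EE\Psi(x(T),z(T)),
\end{equation}
where, with $h=Dx+Eu+F_2z+\sigma$,
\begin{align*}
\Phi_t(x,u,z)&=|M^{\frac12}(x-\widehat F_1z)|^2+|u|^2+2\ip{\Pi x+q}{Bu+F_1z}+\ip{\Pi h}{h}-\ip{Rx}{x}-2\ip{k}{x},\\
\Psi(x,z)&=|G^{\frac12}(x-\widehat F_2z)|^2-\ip{Gx}{x}+2\ip{G\widehat F_2g(T)}{x}.
\end{align*}

First evaluate $\Phi_t$ at $z=g(t)$. By \eqref{eq:square}, its terms of degree two in $(x,u)$ add up to $\ip{K(u-\Theta x)}{u-\Theta x}$. By \eqref{eq:offset} and \eqref{eq:feedback}, its terms of degree one add up to
\[
2\ip{B^*q+E^*\Pi p}{u}+2\ip{D^*\Pi p+(\Pi F_1-M\widehat F_1)g-k}{x}=-2\ip{K\theta}{u-\Theta x}.
\]
Hence, for all $x\in H$ and $u\in U$,
\[
\Phi_t(x,u,g(t))=|K^{\frac12}(u-\Theta x-\theta)|^2+\phi(t),\qquad\Psi(x,g(T))=\psi,
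\]
where $\phi(t)=\Phi_t(0,\theta(t),g(t))$ and $\psi=|G^{\frac12}\widehat F_2g(T)|^2$. Put $\nu=\EE w_0(\xi)+\int_0^T\phi\,dt+\psi$.

Next, $\Phi_t$ and $\Psi$ are polynomials of degree at most two whose coefficients are bounded uniformly in $t$. Their gradients grow at most linearly, so
\begin{align*}
|\Phi_t(x,u,z)-\Phi_t(x,u,g(t))|&\le C|z-g(t)|\,(1+|x|+|u|+|z|),\\
|\Psi(x,z)-\Psi(x,g(T))|&\le C|z-g(T)|\,(1+|x|+|z|).
\end{align*}
Insert these bounds in \eqref{eq:rep}. The Cauchy--Schwarz inequality and $|u|\le|v|+C(1+|x|)$ give \eqref{eq:key}.

For $z=g$, \eqref{eq:key} says that $J(u;g)=\nu+|K^{\frac12}v|^2_{\MM}$. Since $K\ge I$ and the closed-loop equation has exactly one solution, the last assertion follows.
\end{proof}

\subsubsection{Fixed-Point Problem and Nash Equilibrium}

Let $\Upsilon g$ be the mean of the optimal state for the input $g$. Taking expectations in \eqref{eq:state} shows that $m=\Upsilon g$ is the mild solution of
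\begin{equation}\label{eq:mean}
\dot m=Am+B\Theta m+B\theta+F_1g,\qquad m(0)=\bar\xi .
\end{equation}
The \emph{consistency equations} are the Riccati equation, the offset equation and \eqref{eq:mean}, with $m=g=\bar x$. Define
\begin{gather*}
\kappa=M_Te^{TM_T\|B\|c_2},\qquad
c_3=c_1\big((\|D\|+c_2\|E\|)\|F_2\|+\|F_1\|\big)+\|M\|\|\widehat F_1\|,\\
\lambda=\kappa T\Big(\kappa\|B\|^2\big(Tc_3+\|G\|\|\widehat F_2\|\big)+c_1\|B\|\|E\|\|F_2\|+\|F_1\|\Big).
\end{gather*}

\begin{theorem}[Nash Equilibrium]\label{thm:limit}
Suppose that A\ref{A1} and A\ref{A2} hold and that $\lambda<1$. Then the consistency equations have a unique solution $(\Pi,q,\bar x)$ with $\Pi$ positive. The limiting game has a unique Nash equilibrium, given by $\bar x$ and the feedback law \eqref{eq:feedback} with $g=\bar x$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ric} and Lemma~\ref{lem:cost}, it suffices to show that $\Upsilon$ has a unique fixed point. Let a tilde denote the difference of the quantities associated with two inputs. Apply \eqref{eq:det} to the offset equation and then to \eqref{eq:mean}:
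\begin{align*}
|\tilde q|_\infty&\le\kappa\big(\|G\|\|\widehat F_2\|+Tc_3\big)|\tilde g|_\infty,\\
|\tilde m|_\infty&\le\kappa T\Big(\|B\|^2|\tilde q|_\infty+\big(c_1\|B\|\|E\|\|F_2\|+\|F_1\|\big)|\tilde g|_\infty\Big)\le\lambda|\tilde g|_\infty .
\end{align*}
Thus $\Upsilon$ is a contraction of $C(\TT;H)$.
\end{proof}

\begin{remark}[Agreement with the Original Statement]\label{rem:dict}
The contraction constant of \cite[Section~4.2.3]{LF24} is obtained from $\lambda$ by two substitutions. First, $c_1$ becomes $2M_T^2(\|G\|+T\|M\|)e^{8TM_T^2\|D\|^2}$. Second, each of $\|D\|,\|E\|,\|F_2\|$ becomes $\sqrt{\operatorname{tr}Q}$ times the norm of the same operator as a map into $\LL(V,H)$. In view of \eqref{eq:embed}, neither substitution decreases $\lambda$. The hypothesis of \cite{LF24} therefore implies $\lambda<1$. Note also that $\lambda\to0$ as $T\to0$.

The strategies are the same as well. Our $\Pi(t)$ and $q(t)$ are written $\Pi(T-t)$ and $q(T-t)$ in \cite{LF24}, and the five Riesz mappings used there are
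\begin{gather*}
\Delta_1(\Pi)=E^*\Pi D,\qquad\Delta_2(\Pi)=D^*\Pi D,\qquad\Delta_3(\Pi)=E^*\Pi E,\\
\Gamma_1(p^*\Pi)=D^*\Pi p,\qquad\Gamma_2(p^*\Pi)=E^*\Pi p .
\end{gather*}
The Riccati equation is stated there in the weak form $-\frac{d}{dt}\ip{\Pi y}{y}=2\ip{\Pi y}{Ay}+\ip{Ry}{y}$ for $y\in\mathcal D(A)$, with $\Pi(T)=G$. Differentiating $r\mapsto\ip{\Pi(r)S(r-t)y}{S(r-t)y}$ and integrating over $[t,T]$ turns this into \eqref{eq:Pi}. Conversely, \eqref{eq:Pi} restarted at $t+s$ shows, as $s\downarrow0$, that $\ip{\Pi y}{y}$ has the stated right derivative, which is continuous.
\end{remark}

\subsection{$\epsilon$-Nash Equilibrium}

Fix any solution $(\Pi,q,\bar x)$ of the consistency equations with $\Pi$ positive, and take $g=\bar x$. Let $u_i^\circ$ denote the feedback law $u_i=\Theta x_i+\theta$, applied to the state of agent $i$ in the $N$-player game. Suppose that one agent deviates while the others keep this law. Nothing below depends on its index, so we call it agent~$1$ and write
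\begin{equation}\label{eq:dev}
u_1=\Theta x_1+\theta+v,\qquad u_i=\Theta x_i+\theta\quad(i\ge2).
\end{equation}
By Section~\ref{sec:linear}, each $v\in\MM(U)$ determines the states and an admissible control $u_1$, and these are affine in $v$. Conversely, every admissible $u_1$ arises in this way: solve the system with that control and set $v=u_1-\Theta x_1-\theta$. The case of no deviation is $v=0$.

\begin{lemma}[Average State Error Bound]\label{lem:avg}
Under \eqref{eq:dev}, for all $N\ge1$ and $v\in\MM(U)$,
\[
\max_i|x_i|_{\HH}^2+N\,|x^{(N)}-\bar x|_{\HH}^2\le C\big(1+|v|_{\MM}^2\big).
\]
The same bound holds with $u_1$ in place of $v$.
\end{lemma}

\begin{proof}
Write \eqref{eq:stateN} as $dx_i=(Ax_i+f_i)dt+h_i\,dW_i$, and let $y=\sqrt N(x^{(N)}-\bar x)$. Averaging over $i$ and subtracting \eqref{eq:mean} gives
\[
dy=\Big(Ay+(B\Theta+F_1)y+\frac{Bv}{\sqrt N}\Big)dt+\sum_i\frac{h_i}{\sqrt N}\,dW_i ,
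\]
and $\EE|y(0)|^2=\EE|\xi_1-\bar\xi|^2$ by A\ref{A2}. Consider the bounded function
\[
\varphi(t)=\max_i\EE|x_i(t)|^2+\EE|y(t)|^2 .
\]
By convexity $\EE|x^{(N)}|^2\le\varphi$, so $\EE|f_i|^2+\EE|h_i|^2\le C(1+\varphi+\EE|v|^2)$ for every $i$. Applying \eqref{eq:basic} to each $x_i$ and to $y$, we obtain
\[
\varphi(t)\le C\Big(1+\EE\int_0^t|v|^2dr+\int_0^t\varphi\,dr\Big).
\]
Since $|v|\le|u_1|+C(1+|x_1|)$, this inequality also holds with $u_1$ in place of $v$. Gr\"onwall's inequality proves both claims.
\end{proof}

\begin{theorem}[$\epsilon$-Nash Equilibrium]\label{thm:main}
Suppose that A\ref{A1} and A\ref{A2} hold, and let $(\Pi,q,\bar x)$ solve the consistency equations with $\Pi$ positive. Such a solution exists and is unique if $\lambda<1$, and hence under the contraction condition of \cite{LF24}. Then there is a constant $C$ such that, for all $N\ge1$ and $1\le i\le N$,
\[
J_i^{[N]}(u_i^\circ,u_{-i}^\circ)\le\inf_{u_i\in\MM(U)}J_i^{[N]}(u_i,u_{-i}^\circ)+\frac CN .
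\]
\end{theorem}

\begin{proof}
The assertion on existence and uniqueness is Theorem~\ref{thm:limit} with Remark~\ref{rem:dict}. Let $j(v)$ be the cost of agent~$1$ under \eqref{eq:dev}. We must bound $j(0)-\inf j$.

The state $x_1$ solves \eqref{eq:state} with $z=x^{(N)}$, so $j(v)=J(u_1;x^{(N)})$. Lemmas~\ref{lem:cost} and~\ref{lem:avg} therefore give
\begin{equation}\label{eq:ball}
\Big|j(v)-\nu-|K^{\frac12}v|_{\MM}^2\Big|\le\delta:=\frac{C}{\sqrt N}\qquad\text{whenever }|v|_{\MM}\le1 .
\end{equation}
Fix $v$ with $|v|_{\MM}=1$. States and controls are affine in the deviation, so there are numbers $a,b$ with
\[
j(sv)=j(0)+bs+as^2,\qquad s\in\mathbb R .
\]
Use \eqref{eq:ball} at the three points $-v,0,v$, and recall that $K\ge I$:
\[
|b|=\tfrac12|j(v)-j(-v)|\le\delta,\qquad a=\tfrac12\big(j(v)+j(-v)\big)-j(0)\ge1-2\delta .
\]
If $\delta\le\frac14$, it follows that $j(sv)-j(0)\ge\frac12s^2-\delta|s|\ge-\frac12\delta^2$ for all $s$. Every deviation has the form $sv$, so $j(0)-\inf j\le\frac12\delta^2$.

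If $\delta>\frac14$, then $j\ge0$ and \eqref{eq:ball} give $j(0)-\inf j\le\nu+\delta\le(16\nu+4)\delta^2$. In both cases the bound is a constant multiple of $1/N$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We close with a toy model showing that the order $1/N$ in Theorem~\ref{thm:main} cannot be improved in general. Take $H=U=V=\mathbb R$, $T=B=G=1$ and $\widehat F_2=\gamma:=1/100$, and let all other coefficients in \eqref{eq:stateN}--\eqref{eq:costN} vanish. Let the $\xi_i$ have mean $0$ and variance $1$. Then $\lambda=e^2\gamma<1$, and the contraction constant of \cite{LF24} is $e^4\gamma<1$.

The consistency equations are solved by $\Pi(t)=1/(2-t)$ and $q=\bar x=0$. The feedback law produces the constant control $u_i=-\xi_i/2$, so that $x_i(1)=\xi_i/2$. Put
\[
\alpha=1-\frac\gamma N,\qquad Y=\frac{\gamma}{2N}\sum_{i\ge2}\xi_i .
\]
The terminal cost of agent~$1$ is $\EE(\alpha x_1(1)-Y)^2$, and its total cost under the feedback law is $\frac14(1+\alpha^2)+\EE Y^2$. The admissible constant control $u_1=(Y-\xi_1)/2$ has total cost
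\[
\tfrac14(1+\alpha^2)+\Big(\tfrac14+\big(1-\tfrac\alpha2\big)^2\Big)\EE Y^2 .
\]
Since $\frac12\le\alpha\le1$, this deviation gains at least
\[
\frac3{16}\,\EE Y^2=\frac{3\gamma^2(N-1)}{64N^2},
\]
which is of order $1/N$. The deviation uses the initial states of the other agents, as is permitted both here and in \cite{LF24}. The example makes no claim about deviations restricted to an agent's own information.

\end{document}
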